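# Learning Single-Valued Frontier-to-Root Lexical-Functional Grammars of Bounded Degree over Learnable Skeleton Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known that extended reversible frontier-to-root lexical-functional grammars (FRLFGs) can be identified in the limit from skeletons paired with f-trees that record their alignment with the skeleton. In this paper, we remove the alignment from the data and weaken the reversibility assumption. We consider FRLFGs that are single-valued and have bounded rule length and bounded *degree*. Every invertible FRLFG is single-valued and has degree at most 3. We show that these grammars are identifiable up to structural equivalence, with polynomial update time, whenever their skeleton sets are efficiently learnable. For invertible grammars, the additional data needed is polynomial in the size and thickness of the grammar. For extended reversible grammars, no bound on rule length is needed and linearly many examples suffice. The conjectures need not be reversible, and for growing lexicons this is unavoidable unless P = NP. We also prove that extended reversible FRLFGs are not a normal form, which answers a question of Shimizu, Nishino, and Hitotsumatsu.

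## 1 Introduction

T. Nishino introduced FRLFGs in 1990 [11]. An FRLFG is a context-free grammar (CFG) whose productions carry assignments, which build an *f-tree* along each derivation. In 1992, N. Shimizu, T. Nishino, and S. Hitotsumatsu [15] extended Y. Sakakibara's learner for reversible CFGs [12] to FRLFGs. Their algorithm reads pairs of a skeleton and an f-tree, updates its conjecture in polynomial time, and converges to a structurally equivalent grammar.

Their theorem rests on two assumptions. First, the underlying CFG is extended reversible. They left open whether every FRLFG has an equivalent of this form. Second, each f-tree retains a node labeled \$ for every internal node of the skeleton, so that the assignments can be read off directly. Their notion of equivalence ignores these nodes. We call data without them *unaligned*.

Larger classes of tree languages have since been learned from positive data, for instance by H. Fernau [4]. The closest results on unaligned outputs concern tree-to-word transducers. In 2014, G. Laurence, A. Lemay, J. Niehren, S. Staworko, and M. Tommasi [8] gave a polynomial learner for deterministic top-down sequential transducers. Such a device cannot in general even recognize the skeletons of a reversible CFG. In 2017, M. Mayer, J. Hamza, and V. Kunčak [10] learned single-state transducers in polynomial time from samples closed under subtrees. They also showed that consistency is NP-complete without that closure. In our setting only complete skeletons are presented, and the grammar may have bottom-up states that are invisible in its skeleton set.

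In this paper, we prove the following results for unaligned data. The learning results also apply to the data of [15], since a learner can delete the \$-nodes.

- Single-valued FRLFGs of bounded degree and bounded rule length are learnable in polynomial time over any efficiently learnable class of skeleton sets (Theorem 3). This covers invertible grammars, that is, deterministic bottom-up ones. It does not subsume [8], whose transducers may have unbounded degree.
- Extended reversible FRLFGs are learnable in polynomial time from linearly many examples, with no bound on rule length (Theorem 4). If the lexicon is part of the input, the conjectures cannot also be required to be extended reversible unless P = NP (Theorem 5).
- The question of [15] has a negative answer (Theorem 1). However, every cycle-free FRLFG is equivalent to a possibly much larger grammar in one fixed class covered by Theorem 3 (Theorem 2).

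Several of our tools are borrowed. The encoding of words by matrices is classical, and [14] applies such an encoding to tree transducers. Linear representations are obtained from Hankel matrices as in [3, 6, 9]. The use of subspaces as states comes from [1, 2], and the naming of nonterminals by small sets of sample fragments comes from distributional learning [17]. The main new steps are a size bound for spanning trees (Lemma 1) and the extraction of an FRLFG from a linear representation.

## 2 Basic Definitions

Let $TA$ be a terminal alphabet and $\Lambda=TA\cup\{\varepsilon\}$. A *skeleton* is a term built from leaves in $\Lambda$ and one symbol $\sigma$, which takes any positive number of arguments. Its size $|s|$ is its number of nodes. A *context* $C$ is a skeleton with one leaf replaced by a hole, and $C[s]$ is the result of filling the hole with $s$. The word "first" refers to the order by size, with ties broken lexicographically.

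For a nonterminal $A$ of a CFG $Gr$, let $K_A$ be the set of skeletons of derivation trees from $A$. Put $K_x=\{x\}$ for $x\in\Lambda$, and $K(Gr)=K_S$ for the start symbol $S$. A CFG is *reduced* if every nonterminal occurs in a complete derivation, and *cycle-free* if $A\Rightarrow^+A$ never holds. A reduced CFG is cycle-free iff each string has finitely many derivation trees.

In a reduced CFG, let $b_B$ be the first member of $K_B$. The *thickness* is $\theta=\max_B|b_B|$. Let $D_A$ be the first context obtained by cutting a complete derivation tree at a node labeled $A$. No nonterminal repeats on the path to its hole, so $|D_A|=O(n\theta)$ for a grammar of size $n$.

A CFG is *invertible* if distinct productions have distinct right-hand sides. It is *reset-free* if productions $A\to\alpha B\beta$ and $A\to\alpha B'\beta$, with $B,B'$ nonterminals, force $B=B'$. It is *reversible* if both conditions hold. It is *extended reversible* if it becomes reversible when the productions $S\to x$ $(x\in\Lambda)$ are deleted.

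Except in Theorem 1, we require that $S$ occur on no right-hand side when this deletion is needed. The algorithm of [15] needs the same proviso: on $S\to SA\mid AS\mid a$, $A\to a$, it converges to $S\to SS\mid a$.

**Definition 1** A *learner* maps finite samples to grammars. A finite sample $X_0$ of a target is *characteristic* if the learner is correct on every finite sample of the target that contains $X_0$. A class $\mathcal K$ of skeleton sets is *efficiently learnable* if some polynomial-time learner, which outputs CFGs, has a characteristic sample for each $K\in\mathcal K$. Here an output $Gr$ is correct if $K(Gr)=K$.

We measure data by the size of characteristic samples [7]. As in [16], the bounds involve thickness, since even the smallest example can be exponentially larger than the grammar.

**Proposition 1** [12] *There is a polynomial-time learner $RC$ with the following property. Let $Gr$ be reduced and reversible. Suppose that a finite subset of $K(Gr)$ contains $D_A[b_A]$ and $D_A[\sigma(b_{B_1},\dots,b_{B_k})]$ for every production $A\to B_1\cdots B_k$. Then $RC$ returns $Gr$ on it, up to renaming.*

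*Proof.* We recall the argument. $RC$ starts with $S$ and a nonterminal for each non-leaf subtree of the sample. It merges nonterminals that violate reversibility until no violation remains. By induction, it merges only subtrees of the same nonterminal of $Gr$. Descending from the root, reset-freeness merges any two non-leaf subtrees that occur in the same context. Hence $\sigma(b_{B_1},\dots,b_{B_k})$ is merged with $b_A$. Ascending from the leaves, invertibility then merges every sample subtree in $K_A$ with $b_A$. □

Finally, number the letters of an alphabet $1,\dots,\beta-1$. Put
$$M(a)=\begin{pmatrix}\beta&a\\0&1\end{pmatrix},\qquad M(a_1\cdots a_l)=M(a_1)\cdots M(a_l).$$
These matrices are invertible and lie in the 3-dimensional space $\mathbb T$ of upper triangular rational matrices. Let $\nu(Y)$ be the upper right entry of $Y$. Then $\nu(M(a_1\cdots a_l))=\sum_i a_i\beta^{i-1}$. This number determines the word, and it is zero only for the empty word $\lambda$.

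## 3 Frontier-to-Root Lexical-Functional Grammars

We use the grammars of [11, 15], without making reversibility part of the definition. Let $FN$ and $FV$ be disjoint finite sets of function names and function values.

**Definition 2** An *FRLFG* has a start symbol $S$ and finitely many rules
$$A\to(B_1,E_1)\cdots(B_k,E_k),\qquad k\ge1,$$
where $A$ is a nonterminal and each $B_i$ is a nonterminal or a leaf in $\Lambda$. If $k\ge2$, then some $B_i$ is a nonterminal and none is $\varepsilon$. Below, $u$ ranges over words of length at most 2 over $FN$.

1. If $B_i$ is a nonterminal, $E_i$ is one assignment $(\uparrow u):=\downarrow$.
2. If $B_i$ is a leaf, $E_i$ is a nonempty set of assignments $(\uparrow u):=V$ with $V\in FV$. It is a singleton if $k\ge2$.

We call $k$ the *length* of the rule. A rule of length 1 with a leaf on the right is *lexical*. Erasing the $E_i$ gives the *underlying CFG*. The *size* of an FRLFG is the total written length of its rules and alphabets.

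Deleting the non-root \$-nodes of an f-tree gives its \$-free tree [15]. We write the forest below the root of this tree as a word. A value $V$ is written $V$, and a node $F$ above a forest $w$ is written $Fw]$. In case 1 of Definition 2, put $\alpha_E=u$ and $\omega_E=\,]^{|u|}$. In case 2, let $\alpha_E$ be the concatenation of the words $uV]^{|u|}$, in a fixed order of the assignments, and put $\omega_E=\lambda$.

**Definition 3** A leaf $x$ *derives* the pair $(x,\lambda)$. If $A\to(B_1,E_1)\cdots(B_k,E_k)$ is a rule and each $B_i$ derives $(s_i,w_i)$, then $A$ derives
$$\bigl(\sigma(s_1,\dots,s_k),\ \alpha_{E_1}w_1\omega_{E_1}\cdots\alpha_{E_k}w_k\omega_{E_k}\bigr).$$
The pairs derived from $S$ are the *examples* of $G$. They form the set $Ex(G)$, and their skeletons form $K(G)$.

A nonterminal derives only nonempty words. In the terminology of [15], $G$ and $G'$ are *structurally equivalent* if $Ex(G)=Ex(G')$. They are *equivalent* if these sets agree after each skeleton is replaced by its terminal string. All complete derivations count here. We do not filter examples by the well-formedness conditions on f-trees.

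An FRLFG is *single-valued* if no skeleton occurs in two examples. It is *invertible* if distinct rules have distinct underlying right-hand sides. It is *extended reversible* if its underlying CFG is, and distinct rules have distinct underlying productions. Invertible FRLFGs are single-valued, and so are extended reversible ones under our proviso. **All target grammars are assumed to be reduced and cycle-free.** The extended reversible targets are then those of [15].

Let $G$ be reduced and single-valued. Each symbol $B$ pairs each $s\in K_B$ with a unique word $\varphi_B(s)$, as one sees by placing $s$ in a complete derivation and cancelling. Write $\varphi=\varphi_S$.

Suppose that a derivation from $A$ has symbols $B_1,\dots,B_p$ at the roots of disjoint subtrees, from left to right. Then there are words $z_0,\dots,z_p$ such that putting any $s_i\in K_{B_i}$ at these nodes gives a skeleton $t\in K_A$ with
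$$\varphi_A(t)=z_0\,\varphi_{B_1}(s_1)\,z_1\cdots\varphi_{B_p}(s_p)\,z_p.\tag{1}$$

**Definition 4** A *typing* of $G$ is a partition of $\bigcup_BK_B$, where $B$ ranges over nonterminals and leaves, into finitely many *types* such that

1. each $K_B$ is a union of types, and
2. replacing a subtree by one of the same type preserves the type of the whole tree.

For $s$ of type $Q$, let $\Phi(s)$ be the tuple $\bigl(M(\varphi_B(s))\bigr)_{B:\,Q\subseteq K_B}$. The *degree* of the typing is $\max_Q\dim\operatorname{span}\Phi(Q)$. Its *thickness* is $\max_Q\min_{s\in Q}|s|$. The degree of $G$ is the least degree of a typing of $G$.

Every single-valued FRLFG has a typing: group skeletons by the set of symbols that derive them. If at most $r$ symbols derive any one skeleton, the degree is at most $3r$. In an invertible FRLFG the sets $K_B$ themselves form a typing, of degree at most 3 and thickness $\theta$.

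Call $s\in Q$ *essential* if $\Phi(s)$ is not in the span of the $\Phi(s')$ with $s'\in Q$ and $|s'|<|s|$. By induction on size, the vectors of the essential trees span $\Phi(Q)$.

**Lemma 1** *Let $G$ have rules of length at most $m$ and a typing with degree at most $c$, with $q$ types, and with thickness $\tau$. Then every essential tree has size at most $e=c^2q(m\tau+1)$.*

*Proof.* Suppose that $C[s']$ has a type. By (1), $\Phi(C[s''])$ is a fixed linear function of $\Phi(s'')$ as $s''$ ranges over the type of $s'$. Hence subtrees of essential trees are essential. Essential trees of one type and distinct sizes have linearly independent vectors. So a downward path in an essential tree $s$ meets each type at most $c$ times, and has at most $cq$ nodes.

Call a node of $s$ *heavy* if its subtree is not of minimum size in its type. Ancestors of heavy nodes are heavy. We claim that $s$ does not have $c$ heavy nodes with disjoint subtrees.

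Suppose that $v_1,\dots,v_c$ are such nodes, from left to right. Fix a minimum tree of the type of each. For $0\le j\le c$, obtain $t_j$ from $s$ by putting these minimum trees at $v_{j+1},\dots,v_c$. The $c+1$ nonzero vectors $\Phi(t_j)$ are dependent, so for some $j\ge1$,
$$\Phi(t_j)=\sum_{i<j}a_i\Phi(t_i).$$
For $i\le j$, obtain $t_i'$ from $t_i$ by restoring the original subtrees at $v_{j+1},\dots,v_c$. By (1), in each component $B$ we have $\varphi_B(t_i)=y_iz$ and $\varphi_B(t_i')=y_iz'$, with $z,z'$ independent of $i\le j$. Multiplying that component on the right by $M(z)^{-1}M(z')$ gives
$$\Phi(t_j')=\sum_{i<j}a_i\Phi(t_i').$$
But $t_j'=s$, and $|t_i'|<|s|$ for $i<j$. This contradiction proves the claim.

The heavy nodes therefore lie on fewer than $c$ paths, so there are at most $c^2q$ of them. The subtree at a non-heavy node has size at most $\tau$, and the bound follows. □

We now turn to the normal form question of [15].

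**Theorem 1** *The following hold even without our proviso on the start symbol.*

1. *There is a cycle-free FRLFG with sentences $a^l$ $(l\ge1)$ such that no extended reversible FRLFG assigns the same set of words to even one of these sentences.*
2. *There is an invertible FRLFG whose skeleton set is that of a reversible CFG, but which is equivalent to no extended reversible FRLFG.*

*Proof.* 1. For $j=1,\dots,5$, take the rules $S\to S_j$ and $S_j\to A_jS_j\mid A_j$, with every nonterminal annotated $\uparrow:=\downarrow$, and the rule
$$A_j\to\bigl(a,\{(\uparrow F):=V_j,\ (\uparrow F'):=V_j\}\bigr).$$
For each $j$, the sentence $a^l$ receives a word with $2l$ values, all equal to $V_j$.

Consider a derivation of this sentence and word in any FRLFG. A terminal in a rule of length at least 2 contributes only one value. So the derivation uses a lexical rule for $a$ or for $\varepsilon$, and this rule mentions $V_j$ and no other value. Five distinct lexical rules for $a$ or $\varepsilon$ are thus needed. An extended reversible FRLFG has at most two for each leaf.

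2\. Take the rules
$$S\to(A,(\uparrow FF):=\downarrow),\qquad A\to(a,\{(\uparrow F):=V\}),$$
$$S\to(B,(\uparrow F'F'):=\downarrow),\qquad B\to(b,\{(\uparrow F'):=V\}).$$
The skeletons are those of the reversible CFG $S\to A$, $A\to a\mid b$. The words are $FFFV]]]$ and $F'F'F'V]]]$.

Each word has one value, and every leaf contributes a value. So in an equivalent grammar both derivations consist of a chain of unary rules from $S$, followed by a lexical rule. By reset-freeness, each nonterminal has at most one rule whose right-hand side is a single nonterminal. Hence one chain is an initial part of the other. The lexical rule contributes at most two function names, so the shorter chain contributes at least one. The two words would then begin with the same letter, which is false. □

Let $\mathcal K_0$ be the class of skeleton sets that have finitely many one-leaf members, and whose other members form the skeleton set of a reversible CFG. This class is efficiently learnable: list the one-leaf skeletons and apply $RC$ to the rest. The next proof adapts Sakakibara's device of distinguishing productions by unary chains [12].

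**Theorem 2** *Every reduced cycle-free FRLFG is equivalent to a reduced, cycle-free, single-valued FRLFG with rules of length at most 2, degree at most 3, and skeleton set in $\mathcal K_0$.*

*Proof.* Using new nonterminals annotated $\uparrow:=\downarrow$, move every terminal into a lexical rule and split long rules into binary ones. This preserves derivations one-to-one, together with their strings and words.

A *chain* is a possibly empty sequence of consecutive rules of length 1. It ends in a nonterminal or a leaf. By cycle-freeness, some $L$ exceeds the lengths of all chains. A *block* is a binary rule $A\to(B,E)(B',E')$ together with a chain from $B$ and a chain from $B'$. A *top block* is a block together with a chain from $S$ to its left-hand side. Number all blocks and top blocks by distinct integers $j>L$.

To *pad* a chain, make a private copy and lengthen it at the top by rules annotated $\uparrow:=\downarrow$. The new grammar has a new start symbol and the following rules.

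- For block $j$, take $\hat A\to(Y,E)(Y',E')$. Here $Y$ and $Y'$ begin its two chains, each padded to length $j$, and a final nonterminal $B''$ is replaced by $\hat B''$.
- For top block $j$, do the same with a private left-hand side. Connect the start symbol to it by the top chain, padded to length $L$.
- Attach to the start symbol all chains from $S$ to a leaf, padded to pairwise distinct lengths.

Then remove useless symbols. Every old derivation decomposes uniquely into binary rules and maximal chains. Thus derivations again correspond one-to-one, and the new grammar is equivalent and cycle-free.

The number $j$ of the rule at a binary node is the length of the unary path beginning at its left child. So a complete skeleton determines its derivation, and the grammar is single-valued.

Give each derivable one-leaf tree its own type. Every other derivable tree has the form $\sigma^i(s)$, where $s$ has a binary root with some number $j$. Give it the type $(i,j)$. Any derivation of this tree consists of $i$ unary rules followed by rule $j$, which gives condition 1 of Definition 4. A replacement within a type preserves the lengths of the unary paths that determine $i$ and $j$, which gives condition 2. On type $(i,j)$, each $\varphi_B$ is the word produced at rule $j$ with a fixed prefix and suffix. So $\Phi$ is a linear image of a single matrix, and the degree is at most 3.

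Finally, the skeletons with at least two leaves are generated by the following CFG. It has productions $Z^{(i)}\to Z^{(i-1)}$, where $Z^{(0)}=Z$ is a leaf, a symbol $\hat A$, or a new symbol $R$. If the chains of block $j$ end in $Z$ and $Z'$, it has $\hat A\to Z^{(j)}Z'^{(j)}$. For a top block the left-hand side is $R$. The start symbol is $R^{(L)}$. All right-hand sides are distinct, and two productions with the same left-hand side differ in both positions. So this CFG is reversible. □

This construction can increase the size exponentially.

## 4 The Learning Algorithm

Fix $m$, $c$, and an efficiently learnable class $\mathcal K$. The unknown FRLFG $G_U$ is single-valued, has size $n$ and rules of length at most $m$, and satisfies $K(G_U)\in\mathcal K$. It has a typing with degree at most $c$, with $q$ types, and with thickness $\tau$. The learner knows the alphabets, $m$, and $c$, but not the typing. In this section, every node of a skeleton or context has at most $m$ children.

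The input is a finite set $X\subseteq Ex(G_U)$. Let $N$ be the total size of $X$ and the alphabets.

Whether an FRLFG generates a given example can be decided in polynomial time, by dynamic programming over nodes of the skeleton and factors of the word. The same method finds assignments for the nodes of a skeleton that produce a given word. Using a separate nonterminal for each non-root internal node, we therefore obtain in polynomial time a *rote grammar* whose examples are exactly $X$. Our algorithms output it whenever a step fails.

Define
$$h(t)=\begin{cases}\nu(M(\varphi(t)))&\text{if }t\in K(G_U),\\0&\text{otherwise.}\end{cases}$$
The *Hankel matrix* $H$ has the entry $h(C[s])$ in row $C$ and column $s$. Our algorithm $UA$ has three steps.

**Step 1. Learning the skeleton set.** Apply the learner for $\mathcal K$ to the skeletons of $X$, obtaining a CFG $Gr$. The value $h(t)$ is *known* if $t$ is a skeleton of $X$. Otherwise it is regarded as known, and equal to 0, if $t\notin K(Gr)$.

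**Step 2. Learning a linear representation.** We construct contexts $C_1,\dots,C_d$ and skeletons $s_1,\dots,s_d$, starting with $d=0$. Consider the pairs $(C,s)$ in which the context $C$ and the subtree $s$ each occur in a skeleton of $X$. Order them by $|C|+|s|$ and then lexicographically. Append the first pair for which the enlarged matrix $(h(C_i[s_j]))_{i,j}$ is known and nonsingular. Repeat until there is no such pair.

The *table* consists of these lists and the values of $h$ on
$$s_j,\qquad C_i[s_j],\qquad C_i[x]\ \ (x\in\Lambda),\qquad C_i[\sigma(s_{j_1},\dots,s_{j_k})]\ \ (k\le m).$$
The step fails if $d=0$ or one of these values is not known.

Otherwise the vectors $v_j=(h(C_i[s_j]))_i$ form a basis of $\mathbb Q^d$. Define a linear map $\eta$ and, for each $k\le m$, a $k$-linear map $\hat\sigma$ by
$$\eta(v_j)=h(s_j),\qquad \hat\sigma(v_{j_1},\dots,v_{j_k})=\bigl(h(C_i[\sigma(s_{j_1},\dots,s_{j_k})])\bigr)_i.$$
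Define $\mu$ on all skeletons by
$$\mu(x)=(h(C_i[x]))_i,\qquad\mu(\sigma(t_1,\dots,t_k))=\hat\sigma(\mu(t_1),\dots,\mu(t_k)).$$

**Step 3. Constructing the rules.** Consider all vectors $(\mu(s),M(w))\in\mathbb Q^d\times\mathbb T$, where $s$ is a subtree of a skeleton of $X$ and $w$ is a factor of a word of $X$. Every subspace spanned by between 1 and $c$ of these vectors is a nonterminal. A leaf $x$ stands for the line spanned by $(\mu(x),I)$. A new start symbol, which occurs on no right-hand side, stands for
$$U_*=\{(v,Y):\eta(v)=\nu(Y)\}.$$
Enumerate the rules $U\to(U_1,E_1)\cdots(U_k,E_k)$ with $k\le m$ that Definition 2 allows. For a leaf, use only those $E_i$ for which $\alpha_{E_i}$ is a factor of a word of $X$. Keep the rule iff the multilinear map
$$\bigl((v_1,Y_1),\dots,(v_k,Y_k)\bigr)\longmapsto\Bigl(\hat\sigma(v_1,\dots,v_k),\ \prod_{i=1}^kM(\alpha_{E_i})\,Y_i\,M(\omega_{E_i})\Bigr)\tag{2}$$
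sends $U_1\times\cdots\times U_k$ into $U$. It suffices to test this on generators. Remove useless symbols and output the result. The step fails if the result does not generate all of $X$.

In the *on-line version* of $UA$, the previous conjecture is kept if the table is unchanged and that conjecture generates all examples read so far. Otherwise the new output is adopted.

**Lemma 2** *The rank of $H$ is at most $cq$. Its columns are spanned by those of skeletons of size at most $e$. Its rows are spanned by those of contexts of size at most $e'=cqme+1$. On each type, $h(C[s])$ is a linear function of $\Phi(s)$ for every $C$.*

*Proof.* Fix $C$. If $s$ has no type, then $h(C[s])=0$. If $C[s]\in K(G_U)$ for one $s$ in a type $Q$, then this holds for all $s\in Q$, and by (1) $h(C[s])$ is linear in $\Phi(s)$ on $Q$. Otherwise it vanishes on $Q$. Hence the columns of one type span a space of dimension at most $c$, and the essential trees suffice to span it. Lemma 1 bounds their size.

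Let $R_j$ be the span of the rows whose hole has depth at most $j$. A row of depth $j+1$ is the function $s\mapsto r(D[s])$, where $r$ is a row of depth $j$ and $D$ is a context of depth 1. So $R_j=R_{j+1}$ implies $R_{j+1}=R_{j+2}$. Therefore $R_{cq}$ contains every row.

Take a context of depth at most $cq$, and consider the subtrees hanging off the path to its hole. Expand the column of each in turn in terms of columns of essential trees. This expresses the row of the context by rows of contexts of size at most $e'$. □

**Lemma 3** *There is a set $X_1\subseteq Ex(G_U)$, of total size polynomial in $n,q,\tau$, with the following property. If $X\supseteq X_1$ and Step 1 is correct, then Step 2 succeeds, its table does not depend on $X$, and for all skeletons $s$,*
$$\mu(s)=(h(C_i[s]))_i,\qquad\eta(\mu(s))=h(s).\tag{3}$$

*Proof.* Consider the *ideal run* of Step 2, in which all pairs $(C,s)$ are allowed and all values of $h$ are known. Let $H_d$ be its current matrix. The enlarged matrix is nonsingular iff
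$$h(C[s])-\bigl(h(C[s_j])\bigr)_j\ H_d^{-1}\ \bigl(h(C_i[s])\bigr)_i\ne0.$$
The left side respects linear relations among the rows of $H$ and among its columns. If it vanishes whenever $|C|\le e'$ and $|s|\le e$, then by Lemma 2 it always vanishes, and $d=\operatorname{rank}H$. So the ideal run chooses only pairs with $|C|+|s|\le e+e'$, and it stops at $d=\operatorname{rank}H\le cq$.

Let $X_1$ consist of the examples whose skeletons are evaluated in the ideal table. There are $O(ncq+m(cq)^{m+1})$ of them. Each skeleton $t$ has size $O(m(e+e'))$, and its word has length $O(n|t|)$.

Every row and every column of the final ideal matrix has a nonzero entry. Hence all its $C_i$ and $s_j$ occur in $X_1$. Since Step 1 is correct, all known values in the actual run are correct, and all values in the ideal table are known. By induction, at each stage the ideal choice is available to the actual run, and no earlier pair gives a nonsingular matrix. The two runs therefore coincide.

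The columns of $s_1,\dots,s_d$ form a basis of the column space of $H$. If the column of $t$ has coordinates $(a_j)$ in this basis, then $h(C[t])=\sum_ja_jh(C[s_j])$ for every $C$. Applying this to each argument of $\sigma(t_1,\dots,t_k)$ in turn proves the first equation of (3) by induction. Applying it to the trivial context proves the second. □

**Theorem 3** *Fix $m$, $c$, and an efficiently learnable class $\mathcal K$. Let $G_U$ be a reduced, cycle-free, single-valued FRLFG of size $n$, with rules of length at most $m$ and $K(G_U)\in\mathcal K$. Suppose that it has a typing with degree at most $c$, with $q$ types, and with thickness $\tau$.*

1. *$UA$ runs in time $N^{O(cm)}$.*
2. *$G_U$ has a characteristic sample for $UA$ with respect to structural equivalence. It consists of the examples on a characteristic sample for $K(G_U)$, and further examples of total size polynomial in $n,q,\tau$.*
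3. *The on-line version identifies in the limit an FRLFG structurally equivalent to $G_U$ from unaligned positive data. It changes its conjecture at most once after reading this sample.*

*Proof.* 1. The $s_j$ are distinct subtrees of the sample, so $d\le N$ and the table has $N^{O(m)}$ entries. The coefficients of $\hat\sigma$ have polynomial length and a common denominator that is a power of $\det H_d$. The length of the entries of $\mu(s)$ is thus at most $|s|$ times a polynomial. Step 3 has $N^{O(c)}$ nonterminals and $N^{O(cm)}$ possible rules. Each rule is tested by linear algebra on at most $c^m$ tuples of generators.

2\. For each type $Q$, choose at most $c$ essential trees whose vectors span $\Phi(Q)$. Let $X_2$ contain the example on $D_A[s]$ for each chosen $s$ and each nonterminal $A$ with $s\in K_A$. Add the example on $D_A[\sigma(b_{B_1},\dots,b_{B_k})]$ for every rule of $G_U$. Since $\theta\le\tau$, Lemma 1 shows that $X_2$ has polynomial size.

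Suppose that $X$ contains $X_1\cup X_2$ and that its skeletons include a characteristic sample for $K(G_U)$. Then (3) holds. Let $G$ be the grammar built in Step 3.

We first show $Ex(G)\subseteq Ex(G_U)$. By (2) and induction, if a symbol $U$ derives $(s,w)$, then $(\mu(s),M(w))\in U$. For the start symbol, this and (3) give $h(s)=\nu(M(w))$. Since $w$ is nonempty, $h(s)\neq0$. Hence $s\in K(G_U)$ and $w=\varphi(s)$. This inclusion uses only (3).

For the converse, let $A$ be a nonterminal of $G_U$ and let $Q\subseteq K_A$ be a type. Put
$$U_{A,Q}=\operatorname{span}\{(\mu(s),M(\varphi_A(s))):s\in Q\}.$$
By Lemma 2 and (3), the displayed vector is a linear function of $\Phi(s)$. So the chosen trees of $Q$ suffice to span $U_{A,Q}$. Each chosen $s$ is a subtree of $D_A[s]$, and $\varphi_A(s)$ is a factor of $\varphi(D_A[s])$. Hence $U_{A,Q}$ is one of the nonterminals of Step 3.

Take a rule $A\to(B_1,E_1)\cdots(B_k,E_k)$ of $G_U$ and types $Q_i\subseteq K_{B_i}$. All trees $\sigma(t_1,\dots,t_k)$ with $t_i\in Q_i$ have one type $Q\subseteq K_A$. Consider the rule
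$$U_{A,Q}\to(U_{B_1,Q_1},E_1)\cdots(U_{B_k,Q_k},E_k),$$
in which leaves are left unchanged. It is enumerated, because the words of its leaf annotations occur in $X_2$. The map (2) sends tuples of the defining vectors of the spaces on the right to defining vectors of $U_{A,Q}$. So the rule is kept. If $A=S$, the same right-hand side is kept for the start symbol, since $U_{S,Q}\subseteq U_*$. Every derivation of $G_U$ can therefore be copied in $G$, and $Ex(G)=Ex(G_U)$.

3\. Once the characteristic sample has been read, the table is constant and satisfies (3). The current conjecture is either a rote grammar or was built from this table. In both cases it generates only examples of $G_U$. If it generates all of them, it is kept forever. Otherwise a missing example eventually appears. The conjecture is then replaced by a correct one, which is kept forever. □

A correct grammar produced by Step 3 satisfies the standing assumptions of [15] other than reversibility. A cycle would give infinitely many skeletons for one string, which $G_U$ does not have. Also, two rules with the same underlying production must build the same word from the same $w_i$. If they are lexical, they are therefore equal. Otherwise their $i$-th factors $\alpha_{E_i}w_i\omega_{E_i}$ are forests with equally many values. These factors then coincide one by one, and so do the $E_i$.

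**Corollary 1** *For fixed $m$ and efficiently learnable $\mathcal K$, the invertible targets with rule length at most $m$ and skeleton set in $\mathcal K$ are identifiable with polynomial update time. The data needed beyond that for the skeleton set is polynomial in $n$ and $\theta$. Moreover, the single algorithm $UA$ with $m=2$, $c=3$, and $\mathcal K=\mathcal K_0$ identifies a class that contains an equivalent of every reduced cycle-free FRLFG.* □

In the second statement, the examples are those of the normal form in Theorem 2.

The hypothesis on $\mathcal K$ is necessary. Annotate all nonterminals of an underlying CFG by $\uparrow:=\downarrow$ and all leaves by $\uparrow:=V$. The result is single-valued and has degree at most 3, and its words can be computed from its skeletons. A learner for these FRLFGs thus yields one for their skeleton sets.

Nor can single-valuedness simply be dropped. Let $t_j$ be the skeleton with $j$ leaves of $S\to aS\mid a$. For $i=1,2,\dots,\infty$, the set
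$$\{(t_j,V^j):j\ge1\}\cup\{(t_j,W^j):j\le i\}$$
is the example set of an FRLFG with this same reversible skeleton set. These sets form a strictly increasing chain together with its union, so Gold's argument [5] excludes identification.

## 5 The Extended Reversible Case

For the grammars of [15], we can remove the dependence of the exponent on $m$. Let $G_U$ be extended reversible, with size $n$ and thickness $\theta$. Add a new start symbol $S_0$ with a copy of every rule for $S$, and remove useless symbols. The result $G^*$ has the same examples. Appending a new terminal $\#$ to the productions for $S_0$ makes its underlying CFG reversible, where $\varepsilon$ is treated as an ordinary leaf label.

Our algorithm $RA$ also has three steps.

**Step 1. Learning the underlying CFG.** Append $\#$ as the last child of the root of every sample skeleton. Apply $RC$, and erase $\#$ from the result.

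**Step 2. Selecting test skeletons.** For each nonterminal $A$, let $D_A$ be the first context of $A$ that occurs in the sample. Put $\psi_A(s)=M(\varphi(D_A[s]))$. Scan in order the $s\in K_A$ for which $D_A[s]$ is in the sample. Keep $s$ if $\psi_A(s)$ is linearly independent of the matrices of the trees already kept. This gives a set $J_A$ of at most three trees, whose first member we call $b_A$. For a leaf $x$, put $J_x=\{x\}$ and $b_x=x$.

For a production $r:A\to B_1\cdots B_k$, let $r[i,s]$ be $\sigma(b_{B_1},\dots,b_{B_k})$ with its $i$-th argument replaced by $s$. The step fails unless the sample contains $D_A[r[i,s]]$ for all $r$, all $i$, and all $s\in J_{B_i}$.

**Step 3. Learning the assignments.** A *candidate* for $A$ is a triple $\xi=(A,y,z)$, where $y$ and $z$ are a nonoverlapping prefix and suffix of $\varphi(D_A[b_A])$. Put
$$g_\xi(s)=M(y)^{-1}\psi_A(s)M(z)^{-1}.$$
The only candidate for a leaf $x$ is $x$ itself, with $g_x(x)=I$.

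Consider a rule $\xi\to(\xi_1,E_1)\cdots(\xi_k,E_k)$ allowed by Definition 2, where $\xi=(A,y,z)$ and each $\xi_i$ is a candidate for $B_i$. Put $f_i(s)=M(\alpha_{E_i})\,g_{\xi_i}(s)\,M(\omega_{E_i})$. The rule *fits* $r$ if there is a factorization
$$\varphi(D_A[\sigma(b_{B_1},\dots,b_{B_k})])=y\,w_1\cdots w_k\,z$$
such that, for all $i$ and all $s\in J_{B_i}$,
$$g_\xi(r[i,s])=M(w_1\cdots w_{i-1})\,f_i(s)\,M(w_{i+1}\cdots w_k).\tag{4}$$

Repeatedly delete a candidate for $A$ if, for some production of $A$, it has no fitting rule over the remaining candidates. For each surviving candidate and each production of its nonterminal, output one fitting rule over the survivors. The start symbol is $(S_0,\lambda,\lambda)$, and the step fails if it has been deleted. Nonterminals are named by their contexts $D_A$, and all choices follow a fixed order.

**Theorem 4** *$RA$ identifies in the limit an FRLFG structurally equivalent to any reduced, cycle-free, extended reversible $G_U$ from unaligned positive data. It runs in time polynomial in $N$, with an exponent independent of the rule length. There is a characteristic sample of $O(n)$ examples, each with a skeleton of size $O(n^3\theta)$.*

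*Proof.* We begin with the running time. There are polynomially many candidates. For fixed $\xi$ and $r$, condition (4) at position $i$ involves only $\xi_i$, $E_i$, and the two endpoints of $w_i$. If $B_i$ is a leaf, then $w_i$ determines $E_i$. A fitting rule is therefore a path through a graph with $k+1$ layers of cut positions, whose edges can be computed in polynomial time. This proves the time bound.

Next we construct the sample. By Proposition 1, $O(n)$ skeletons of size $O(n\theta)$ make Step 1 return the underlying CFG of $G^*$. Now run Step 2 ideally on all of $Ex(G_U)$, and add the examples on the resulting $D_A[s]$ $(s\in J_A)$ and $D_A[r[i,s]]$. There are $O(n)$ of them. On any sample containing all these examples, Step 2 makes the ideal choices, since each ideal choice is present and no earlier one qualifies. Thus the output is constant on such samples.

By (1), there are words $y_A,z_A$ with
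$$\psi_A(s)=M(y_A)\,M(\varphi_A(s))\,M(z_A).$$
Hence the matrices $M(\varphi_A(s))$ with $s\in J_A$ span those of all $s\in K_A$.

To bound the sizes, note that the sets $K_B$ of $G_U$ can overlap only in trees $\sigma(x)$ with $x\in\Lambda$. Make each derivable tree of this form a type, and let the nonempty remainders of the $K_B$ be the other types. This typing has degree at most 3, $O(n)$ types, and thickness $O(n\theta)$. By Lemma 1, trees of size $O(n^3\theta)$ already span each $\psi_A(K_A)$, so the scan keeps no larger tree.

It remains to prove correctness. Take a fitting rule. Putting $s=b_{B_i}$ in (4) gives $f_i(b_{B_i})=M(w_i)$. Both sides of (4) are linear in $M(\varphi_{B_i}(s))$, so (4) holds for all $s\in K_{B_i}$. Therefore
$$g_\xi(\sigma(s_1,\dots,s_k))=f_1(s_1)\cdots f_k(s_k)\tag{5}$$
holds whenever at most one $s_i\in K_{B_i}$ differs from $b_{B_i}$.

Each side of (5) has the form $P(s_1,\dots,s_k)=P_1(s_1)\cdots P_k(s_k)$ with invertible factors. Write $P_0=P(b_{B_1},\dots,b_{B_k})$. Cancelling adjacent factors gives
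$$P(s_1,\dots,s_k)=\Bigl(\prod_{i=1}^kP(b_{B_1},\dots,s_i,\dots,b_{B_k})\,P_0^{-1}\Bigr)P_0.$$
Thus (5) holds for all $s_i\in K_{B_i}$.

The candidates $(A,y_A,z_A)$ are never deleted, because the rules of $G^*$ give fitting rules among them. They include $(S_0,\lambda,\lambda)$. By (5) and induction on $s$, each survivor $\xi$ for $A$ derives exactly one pair $(s,w)$ for every $s\in K_A$, and this pair satisfies $M(w)=g_\xi(s)$. It derives no other pairs. For the start symbol, $g_\xi(s)=M(\varphi(s))$. The output therefore has exactly the examples of $G_U$. □

The output may contain several candidates for one nonterminal, so it need not be invertible. The next theorem shows that this cannot be avoided. It is an analogue for FRLFGs of the hardness result in [10].

**Theorem 5** *Let the terminal alphabet be part of the input. Suppose that a polynomial-time learner has, for every extended reversible target with rules of length at most 4, a characteristic sample of unaligned examples. Suppose also that, on all samples of the target containing it, the output is invertible or extended reversible. Then P = NP.*

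*Proof.* We reduce from the following NP-complete problem [13]: given triples of variables, is there a truth assignment that makes exactly one variable in each triple true?

For each variable $i$, take four new terminals and put
$$t_i=\sigma(\sigma(a_{i1}),\sigma(a_{i2})),\qquad t_i'=\sigma(\sigma(a_{i3}),\sigma(a_{i4})).$$
Let $V,W$ be values, named so that $\uparrow:=V$ precedes $\uparrow:=W$ in the fixed order. The sample $X$ consists of
$$\bigl(\sigma(t_i,t_i,t_i',t_i'),\ (VW)^6\bigr)\quad\text{and}\quad\bigl(\sigma(t_i,t_j,t_k,x_l),\ (VW)^4V\bigr),$$
for each variable $i$ and each triple $l=\{i,j,k\}$, where $x_l$ is a new terminal.

Suppose that a solution exists. Take one nonterminal for each distinct proper non-leaf subtree, and one start rule for each example. This CFG is reversible. Annotate nonterminals by $\uparrow:=\downarrow$, and each $x_l$ by $\uparrow:=V$. If $i$ is true, let the lexical rules for $a_{i1},\dots,a_{i4}$ produce $VW,VW,V,W$. If it is false, let them produce $V,W,VW,VW$. The resulting target has exactly the examples $X$. So $X$ contains its characteristic sample, and the learner must return an invertible or extended reversible grammar generating $X$.

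Conversely, suppose that such a grammar generates $X$. It gives the same word $w_i$ to all occurrences of $t_i$. No function name occurs in $X$, so each lexical rule used contributes one or two letters, and $2\le|w_i|\le4$. Since $w_iw_i$ is a prefix of $(VW)^6$, the length $|w_i|$ is even. Each triple satisfies $|w_i|+|w_j|+|w_k|=8$. Making $i$ true iff $|w_i|=4$ therefore gives a solution.

To decide an instance, run the learner on $X$ within its polynomial time bound. Accept iff it returns an invertible or extended reversible FRLFG that generates $X$. □

## 6 Conclusion

We have shown that the alignment recorded by \$-nodes is not needed for learning a structurally equivalent FRLFG efficiently. For single-valued grammars of bounded degree and bounded rule length, reversibility can be replaced by the necessary condition that the skeleton sets be efficiently learnable. One class of this kind is a normal form for cycle-free FRLFGs, whereas the extended reversible grammars are not.

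We do not know whether the exponent in Theorem 3 can be made independent of the degree and the rule length. Learning from well-formed f-trees alone is also left open.

## References

[1] J. Bell and D. Smertnig, Noncommutative Rational Pólya Series, *Selecta Mathematica*, 27, article 34, 2021.

[2] Y. I. Benalioua, N. Lhote, and P.-A. Reynier, Minimizing Cost Register Automata over a Field, In *Proceedings of MFCS*, 2024. arXiv:2307.13505.

[3] S. Bozapalidis and O. Louscou-Bozapalidou, The Rank of a Formal Tree Power Series, *Theoretical Computer Science*, 27, pp.211-215, 1983.

[4] H. Fernau, Learning Tree Languages from Text, *RAIRO Theoretical Informatics and Applications*, 41, pp.351-374, 2007.

[5] E. M. Gold, Language Identification in the Limit, *Information and Control*, 10, pp.447-474, 1967.

[6] A. Habrard and J. Oncina, Learning Multiplicity Tree Automata, In *Proceedings of ICGI*, 2006.

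[7] C. de la Higuera, Characteristic Sets for Polynomial Grammatical Inference, *Machine Learning*, 27, pp.125-138, 1997.

[8] G. Laurence, A. Lemay, J. Niehren, S. Staworko, and M. Tommasi, Learning Sequential Tree-to-Word Transducers, In *Proceedings of LATA*, LNCS 8370, pp.490-502, 2014.

[9] I. Marušić and J. Worrell, Complexity of Equivalence and Learning for Multiplicity Tree Automata, *Journal of Machine Learning Research*, 16, 2015. arXiv:1405.0514.

[10] M. Mayer, J. Hamza, and V. Kunčak, Proactive Synthesis of Recursive Tree-to-String Functions from Examples, In *Proceedings of ECOOP*, 2017. arXiv:1701.04288.

[11] T. Nishino, An Efficiently Parsable and Learnable Subclass of Lexical-Functional Grammars, *IEICE Technical Report*, 90:25, pp.55-64, 1990.

[12] Y. Sakakibara, Efficient Learning of Context-Free Grammars from Positive Structural Examples, *Information and Computation*, 97, pp.23-60, 1992.

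[13] T. J. Schaefer, The Complexity of Satisfiability Problems, In *Proceedings of STOC*, pp.216-226, 1978.

[14] H. Seidl, S. Maneth, and G. Kemper, Equivalence of Deterministic Top-Down Tree-to-String Transducers Is Decidable, *Journal of the ACM*, 65(4), 2018.

[15] N. Shimizu, T. Nishino, and S. Hitotsumatsu, Learning Frontier-to-Root Lexical-Functional Grammars from Positive Data, *RIMS Kôkyûroku*, 790, pp.50-56, 1992.

[16] R. Yoshinaka, Identification in the Limit of $k,l$-Substitutable Context-Free Languages, In *Proceedings of ICGI*, 2008.

[17] R. Yoshinaka, Towards Dual Approaches for Learning Context-Free Grammars Based on Syntactic Concept Lattices, In *Proceedings of DLT*, 2011.
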